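# A sharp threshold on permanent link failures for Newton-Raphson Consensus with linear consensus blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carli, Notarstefano, Schenato and Varagnolo proved that Newton-Raphson consensus converges locally under asynchronous broadcasts with bounded packet losses. They remarked that links may also fail permanently, provided the network stays strongly connected. We determine how far this holds when failures go undetected. For their algorithm it is false: with quadratic costs, one dead link drives every estimate to zero. We then allow its consensus part to be replaced by any time-invariant linear block whose number of variables does not grow with the bounds on waiting times and losses. For fixed $m$ and $\lambda$, surviving $m$ failures on all $\lambda$-edge-connected digraphs with $N$ nodes takes at most $2(m+1)$ numbers per packet if $m\le\max\{1,\lambda-1\}$, and $\Theta(N)$ otherwise. On a bidirectional ring, four numbers suffice for one failure, while two failures require at least $(N-1)/2$. The block with short packets uses precomputed trees and a small gain. It restores local exponential convergence for scalar, strongly convex $\mathcal C^2$ costs.

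## I. Introduction

A node that broadcasts without acknowledgements does not learn which of its links work. Distributed optimization methods for such networks should therefore cope both with lost packets and with links that are lost for good. The first problem is well understood, the second much less so.

A first group of methods handles temporary losses. Running sums [3] make ratio consensus robust by letting each delivered packet make up for the missed ones. The robust asynchronous Newton-Raphson Consensus (ra-NRC) of [1], [2] is built on them. Later work allows growing intervals between communications [4], or obtains linear convergence through ADMM [5], [6]. In these analyses the links keep delivering packets forever.

A second group handles links that disappear. Flow updating [7] discards failed neighbors with the help of a failure detector. The recent method of [8] needs no knowledge of the out-degrees, but each packet carries a vector indexed by all the nodes.

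A third group concerns limitations. Anonymous nodes that do not know their out-degrees cannot compute an average [9]. Nodes with identifiers can, and [10], [11] study the number of bits needed to compute a sum despite crashes in synchronous undirected networks. There, a bounded number of failed links costs only a polylogarithmic amount of communication.

Our starting point is the observation made in [1, Section V], after the assumption of bounded losses, that permanent failures can be admitted if the surviving graph is strongly connected. We show that ra-NRC lacks this property when failures are undetected, and ask which replacement of its consensus block has it. We consider all blocks in which each event applies fixed linear maps. The maps may depend on the whole nominal graph and on the bounds on waiting times and losses, but the number of variables may not grow with those bounds. Schemes that switch behavior on timeouts or sequence numbers are outside this class.

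The first contribution is a lower bound. On a bidirectional ring, tolerating two dead links requires at least $(N-1)/2$ numbers per packet and $N$ variables at every node. Flooding all the inputs is therefore optimal there in memory, and optimal up to a factor of about two in packet size. For each fixed $\lambda\ge2$, an $\Omega(N)$ bound also holds for $\lambda$ failures on suitable $\lambda$-edge-connected graphs.

The second contribution is a block that covers all the remaining cases with $2(m+1)$ numbers per packet. It tolerates one failure on any strongly connected graph, and any $m<\lambda$ failures on a $\lambda$-edge-connected graph. It needs precomputed spanning trees and a sufficiently small gain, but never detects a failure. Linear growth in $m$ is unavoidable. With this block, the local convergence theorem of [1] extends to permanent failures.

The third contribution carries the lower bounds over to random losses, with no restriction on the number of variables, and to differentiable nonlinear algorithms that converge uniformly near a rest point.

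To our knowledge the threshold and both bounds are new. Two of the ideas have known origins. Redundant spanning trees are a classical route to reliability [12]–[14]; what we add is a linear feedback that cancels the influence of the broken trees. Splicing two stable configurations is a standard argument for silent self-stabilizing protocols [15]; we make it work without assuming self-stabilization or convergence of the internal variables.

Section II sets up the problem and Section III presents the algorithm. Section IV explains the results informally and Section V states them. Section VI concludes, and the Appendix contains the proofs.

## II. Problem Formulation and Assumptions

*Problem formulation:* as in [1], $N\ge2$ nodes seek

$$x^*=\arg\min_{x\in\mathbb R}\ \sum_{i=1}^N f_i(x),$$

where $f_i\in\mathcal C^2$ is known only to node $i$ and $f_i''>c>0$.

*Network:* the nodes communicate over a strongly connected digraph $\mathcal G=(\mathcal V,\mathcal E)$ without loops, where $\mathcal V=\{1,\dots,N\}$. The link $(i,j)$ carries packets from its tail $i$ to its head $j$. A bidirectional edge counts as two links. We call $\mathcal G$ *$\lambda$-edge-connected* if at least $\lambda$ links leave every nonempty proper subset of $\mathcal V$. A set $F\subseteq\mathcal E$ is *$m$-tolerable* if $|F|\le m$ and $\mathcal G-F$ is strongly connected.

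In an *event* $a=(i,J)$, node $i$ wakes up and broadcasts, and exactly the out-neighbors in $J$ receive the packet. A *schedule* is a sequence of events indexed by $t=0,1,\dots$. Variables at time $t$ are taken just before event $t$.

*Linear blocks:* in a linear block, node $i$ has an input $u_i\in\mathbb R$, a state $s_i\in\mathbb R^{D_i}$ with $s_i(0)=\iota_iu_i$, and a scalar output $o_i=C_is_i$. In the event $(i,J)$ the packet is $P_is_i\in\mathbb R^k$, and

$$s_i\leftarrow A_is_i,\qquad s_j\leftarrow A_{ji}s_j+B_{ji}P_is_i\quad(j\in J).\tag{1}$$

The right-hand sides are evaluated before the event, and the other states do not change. The matrices are arbitrary but constant in time. We call $k$ the *packet size* and $D=\sum_iD_i$ the *number of variables*. If node $i$ changes its input by $\Delta u_i$, it adds $\iota_i\Delta u_i$ to its state.

*Newton-Raphson consensus on a block:* the nodes start from a common estimate $x^o$ and run two copies of the block, with inputs

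$$g_i=f_i''(x_i)x_i-f_i'(x_i),\qquad h_i=f_i''(x_i),$$

and outputs $y_i$ and $z_i$. At each event the sender and the receivers set

$$x_i(t+1)=(1-\varepsilon)x_i(t)+\varepsilon\,\frac{y_i(t)}{[z_i(t)]_c},\qquad [z]_c=\max\{z,c\},\tag{2}$$

and refresh their inputs after (1) has been applied.

Up to the order of operations within an event, ra-NRC is this scheme on the *running-sum block*, which has $k=1$. There, a waking node with $d_i$ out-neighbors divides $y_i$ by $d_i+1$, adds the result to a counter $b_i$, and broadcasts $b_i$. A receiver $j$ adds to $y_j$ the difference between $b_i$ and the last value it received from $i$. Counters and stored values start at zero.

## III. The Multi-Tree Newton-Raphson Consensus Algorithm

Let $\mathcal G$ be $\lambda$-edge-connected, let $m\le\max\{1,\lambda-1\}$, and put $q=m+1$. The algorithm uses spanning trees $T_1,\dots,T_q$, directed towards node 1, such that

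$$\text{every $m$-tolerable set is disjoint from at least one }T_\ell.\tag{3}$$

Such trees exist by Edmonds' theorem [12]: if at least $q$ links leave every nonempty set of nodes not containing node 1, then a directed multigraph has $q$ link-disjoint spanning trees directed towards node 1. This gives (3) when $m<\lambda$. When $m=\lambda=1$, first duplicate every link whose removal destroys strong connectivity. The two resulting trees share only such links (cf. [13]), and none of them belongs to a tolerable set.

The variables are the following, for $\ell=1,\dots,q$:

- $u_i$ is the input of node $i$;
- $w_i^\ell$ is node $i$'s copy of a probe signal that node 1 generates for the tree $T_\ell$;
- $r_i^\ell$, for $i\ne1$, is stored by the parent of $i$ in $T_\ell$, and is the last partial sum received from $i$.

Let $\mathrm{ch}_\ell(i)$ be the set of children of $i$ in $T_\ell$. The partial sums and the output of node $i$ are

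$$p_i^\ell=u_i+\frac{w_i^\ell}{N}+\sum_{j\in\mathrm{ch}_\ell(i)}r_j^\ell,\qquad o_i=\gamma\sum_{\ell=1}^q w_i^\ell,$$

where $\gamma>0$ is a gain.

**Algorithm 1 (multi-tree block).** In the event $(i,J)$, for every $\ell$, with all right-hand sides evaluated before the event:

1. node $i$ broadcasts $w_i^\ell$ and $p_i^\ell$;
2. if $i=1$, then $w_1^\ell\leftarrow p_1^\ell-o_1$;
3. every receiver $j\ne1$ sets $w_j^\ell\leftarrow(w_j^\ell+w_i^\ell)/2$;
4. if the parent of $i$ in $T_\ell$ is a receiver, it sets $r_i^\ell\leftarrow p_i^\ell$.

*Initialization:* all $w_i^\ell$ and $r_i^\ell$ are zero.

This is a linear block with $k=2q$ and $D=N+q(2N-1)$. The optimization algorithm is (2) on two copies of it.

For larger $m$ we use the standard *flooding block*, which has $k=D_i=N$. Node $i$ stores and broadcasts a vector whose $i$-th entry is $u_i$. The other entries start at zero and are averaged with the corresponding entries of each received packet. The output is the sum of the entries.

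## IV. Informal Description of the Results

### A. Intuitions behind the failure of running sums

Running sums treat undelivered mass as waiting on the link. A sender keeps placing mass on a dead link, and none of it returns. All the mass eventually collects there.

### B. Intuitions behind the multi-tree block

Let $U=\sum_iu_i$, and suppose that Algorithm 1 is at rest, with all copies of the $\ell$-th probe equal to $w^\ell$. Step 2 gives $o_1=p_1^\ell-w^\ell$ for every tree.

An intact tree returns the whole probe. Then $p_1^\ell=U+w^\ell$, which forces $o_1=U$.

A broken tree returns only a fraction of the probe, plus a constant that includes stale data. Its equation can be solved for $w^\ell$ whatever the value of $o_1$. Broken trees thus place no constraint on the output, and nobody needs to know which trees they are.

### C. Intuitions behind the lower bound

Consider a ring at rest, with inputs of zero sum. If $2k<N-1$, some nonzero input of this kind makes the packets of the adjacent nodes 1 and $N$ vanish. Cut the edge between $a$ and $a+1$, and erase the inputs and states of nodes $a+1,\dots,N$. The cut looks like a burst of losses, and the other boundary carries zeros as before. The outputs therefore stay at zero, which is correct only if $u_1+\dots+u_a=0$. This cannot hold for every $a$.

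The proof has to deal with two difficulties: a block need not come to rest, and the spliced state need not be reachable.

## V. Theoretical Analysis

**Assumption 5.1 (Persistent communications).** Every node wakes up at least once in any $\tau$ consecutive events.

**Assumption 5.2 (Bounded losses until failure).** Each link has a failure time in $\{0,1,\dots,\infty\}$, from which on it delivers nothing. Before that time it delivers at least one of any $L$ consecutive broadcasts of its tail. The links with finite failure time form an $m$-tolerable set.

A schedule satisfying both assumptions is *admissible*. The case $m=0$ is the setting of [1].

**Definition 5.3.** A block is *$(\tau,L,m)$-correct* if, on every admissible schedule, for constant inputs and for every node $i$:

- (C1) $o_i(t)\to0$ whenever $\sum_ju_j=0$;
- (C2) $o_i(t)\not\to0$ when $u=\mathbf 1$.

It is *$(\tau,L,m)$-exact* if there are $K$ and $\theta\in(0,1)$ such that $|o_i(t)-\sum_ju_j|\le K\theta^t\|u\|_1$ for all admissible schedules, constant inputs, $i$ and $t$.

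Exact blocks are correct. Correctness is a weak requirement. For the costs $(x-u_i)^2/2$ we have $g_i=u_i$ and $h_i=1$. Thus (C1) and (C2) hold whenever $z_i$ is bounded, is eventually above a positive threshold, and $y_i/z_i\to x^*$.

**Proposition 5.4.** *Let the costs be quadratic, let $\varepsilon\in(0,1]$, and let the threshold in (2) be any positive number. On every admissible schedule in which some link fails, ra-NRC gives $x_i(t)\to0$ for all $i$, whatever $x^*$ is.*

**Theorem 5.5 (Lower bounds).** *The following statements hold for every $(\tau,L,m)$-correct linear block with*

$$\tau\ge D+N,\qquad L\ge D+1.\tag{4}$$

*(i) On the bidirectional ring with $N\ge3$ and $m\ge2$, we have $k\ge(N-1)/2$ and $D_i\ge N$ for all $i$. The same holds on every 2-vertex-connected bidirectional graph when $m=|\mathcal E|$.*

*(ii) For every $\mu\ge2$ and $N\ge2(\mu+1)$ there is a $\mu$-edge-connected graph with $N$ nodes on which $m\ge\mu$ implies*

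$$k\ge\tfrac12\big(\lfloor N/(\mu+1)\rfloor-1\big).$$

*(iii) For every $m\ge2$ and $N\ge m(m+2)$ there is an $(m+1)$-edge-connected graph with $N$ nodes on which $k\ge(m-1)/2$.*

**Theorem 5.6 (Upper bounds).** *If the trees satisfy (3), there is $\gamma_c=\gamma_c(N,q,\tau,L)>0$ such that Algorithm 1 is $(\tau,L,m)$-exact for $0<\gamma<\gamma_c$. The flooding block is $(\tau,L,m)$-exact for all $\tau$, $L$ and $m$.*

**Theorem 5.7 (Optimization).** *Let the costs be as in Section II, and run (2) on a $(\tau,L,m)$-exact block. There are $\delta,\varepsilon_c>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_c)$ there are $K_\varepsilon$ and $\kappa<1$ such that*

$$|x_i(t)-x^*|\le K_\varepsilon\kappa^t$$

*for all $i$ and $t$, on every admissible schedule, whenever $|x^o-x^*|<\delta$.*

To compare the bounds, call a packet size $k$ *sufficient* for $(\mathcal G,m)$ if there is a $D$ such that, for all $\tau$ and $L$, some linear block with packet size $k$ and at most $D$ variables is $(\tau,L,m)$-correct. The coefficients may thus be tuned to $\tau$ and $L$, as the step size is in [1]. For $N>\lambda$, let $k^*(N,\lambda,m)$ be the least $k$ that is sufficient for every $\lambda$-edge-connected graph with $N$ nodes.

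**Corollary 5.8 (Threshold).** *Let $\mu=\max\{2,\lambda\}$. If $m<\mu$, then $k^*(N,\lambda,m)\le2(m+1)$. If $m\ge\mu$, then*

$$\tfrac12\big(\lfloor N/(\mu+1)\rfloor-1\big)\le k^*(N,\lambda,m)\le N.$$

*Moreover, $k^*(N,m+1,m)\ge(m-1)/2$ for $m\ge2$ and $N\ge m(m+2)$.*

*Proof.* The upper bounds follow from Theorem 5.6. For the lower bounds, given $D$, choose $\tau$ and $L$ as in (4) and apply Theorem 5.5. The displayed lower bound is trivial if $N<2(\mu+1)$. ∎

**Proposition 5.9 (Extensions of the lower bounds).**

*(i) Let the events be independent. Suppose the waking node has a fixed distribution with full support, and each working link delivers independently with a fixed probability in $(0,1)$. Suppose a linear block satisfies (C1) and (C2), with convergence in probability, whenever an $m$-tolerable set, possibly empty, fails at a deterministic time. Then the conclusions of Theorem 5.5 hold without (4).*

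*(ii) Replace the initialization, packet, update and output maps of a block by time-invariant nonlinear maps. Let the output $x_i$ estimate the minimizer $x^*$ for the costs $(x-u_i)^2/2$. Suppose the initial state for $u=0$ is fixed by every event, and the maps are differentiable at the corresponding points. Suppose each admissible schedule has a sequence $\Theta(t)\to0$ and a neighborhood of $u=0$ on which $|x_i(t)-x^*|\le\Theta(t)\|u\|$ for all $i$ and $t$. Then, under (4), the conclusions of Theorem 5.5 hold.*

**Remark 5.10.** With $m=1$, Theorems 5.6 and 5.7 give an optimization algorithm with eight numbers per packet on every strongly connected graph, against two for ra-NRC. Unlike ra-NRC, it requires knowledge of $N$ and of the trees. The value of $\gamma_c$ given by the proof is very small, and we make no claim about speed.

## VI. Conclusions

Temporary and permanent losses have different costs for linear consensus blocks whose size is independent of $\tau$ and $L$. One undetected failure, or any number below the edge connectivity, can be absorbed with packets whose size does not depend on $N$. In the worst case, one further failure forces packets of the same order as flooding. Beyond that threshold, short packets on all such networks require leaving this class of blocks.

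Two questions remain open. The packet bounds on the ring differ by a factor of about two. Also, for $2\le m<\lambda$, we do not know whether short packets are possible with coefficients that are independent of $\tau$ and $L$.

## Appendix

We use repeatedly that a link delivers at least once in any $\tau L$ consecutive events preceding its failure.

### A. Proof of Proposition 5.4

For quadratic costs, $g_i$ and $h_i$ are constant. Assign to the link $(i,j)$ a mass equal to $b_i$ minus the last value that $j$ received from $i$, and to node $i$ the mass $y_i$. A waking node keeps the share $1/(d_i+1)$ of its mass and puts the same share on each outgoing link. A delivery moves the mass of the link to its head. The masses therefore evolve by column-stochastic matrices whose nonzero entries are at least $1/N$.

After the last failure, the dead links are absorbing. The surviving graph is strongly connected, and nodes always keep a share of their mass. Hence, within $n=(N+1)\tau L$ events, a fraction at least $N^{-n}$ of a unit mass placed at any node or working link reaches a dead link.

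The $\ell_1$ norm of the masses outside the dead links thus decays geometrically, so $y_i\to0$. The denominator in (2) is bounded below by the threshold, so the ratio tends to zero. Since every node updates infinitely often, $x_i\to0$. ∎

### B. Proof of Theorem 5.5

Stack the states into $s\in\mathbb R^D$. Write $\iota u$ for the initial state and $Cs$ for the vector of outputs. Let $M_a$ be the matrix of the event $a$, and $M_\omega$ that of a finite sequence $\omega$ of events, possibly empty. Let $\Pi_S$ be the projection that sets to zero the states of the nodes outside $S$. Define

$$H=\Big\{u:\sum_iu_i=0\Big\},\qquad \mathcal Z=\bigcap_\omega\ker(CM_\omega),$$

$$\mathcal R=\sum_\omega M_\omega\iota H,\qquad \mathcal D=\sum_a(M_a-I)\mathcal R.$$

The subspaces $\mathcal Z$ and $\mathcal R$ are invariant under every event, and $\mathcal D\subseteq\mathcal R$.

In the definitions of $\mathcal Z$ and $\mathcal R$ it suffices to take $|\omega|\le D$. Indeed, the subspaces obtained from $|\omega|\le n$ form a monotone chain in $\mathbb R^D$, which is stationary as soon as two consecutive terms agree.

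For $a=(i,J)$, equation (1) gives

$$\Pi_{\{j\}}(M_a-I)=\begin{cases}M_{(i,\emptyset)}-I,&j=i,\\ M_{(i,\{j\})}-M_{(i,\emptyset)},&j\in J,\\ 0,&\text{otherwise.}\end{cases}$$

Consequently, for all $j$, $a$ and $S$,

$$\Pi_{\{j\}}(M_a-I)\mathcal Z\subseteq\mathcal Z,\qquad \Pi_S\mathcal D\subseteq\mathcal D.\tag{5}$$

In an *$F$-round*, nodes $1,\dots,N$ wake up in order and exactly the links outside $F$ deliver. The *$F$-schedule* repeats this round forever.

**Lemma A.1.**

*(a) If $F$ is $m$-tolerable, then from every state in $\mathcal R$ the outputs tend to zero under the $F$-schedule.*

*(b) There is a linear map $\zeta:H\to\mathcal Z$ such that $\zeta(u)-\iota u\in\mathcal D$ for all $u\in H$.*

*Proof.* (a) Let $|\omega|\le D$. By (4), $\omega$ followed by the $F$-schedule is admissible, with $F$ failing at time $|\omega|$. So (C1) proves the claim for the states $M_\omega\iota u$ with $u\in H$, and these span $\mathcal R$.

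(b) The seminorm $\nu(s)=\max_{|\omega|\le D}\|CM_\omega s\|$ has kernel $\mathcal Z$. Fix $u\in H$ and let $s^0=\iota u$. Obtain $s^{n+1}$ from $s^n$ by applying a sequence that attains $\nu(s^n)$, followed by an $\emptyset$-round.

In the resulting schedule every node wakes up in any $D+N$ consecutive events, and no link loses more than $D$ consecutive packets. It is admissible by (4), so (C1) gives $\nu(s^n)\to0$.

Every $s^n$ lies in $\iota u+\mathcal D$. Hence $\iota u$ is at distance zero from the subspace $\mathcal Z+\mathcal D$, and belongs to it. Choose $\zeta$ accordingly on a basis of $H$ and extend it linearly. ∎

**Lemma A.2.** *Let $F$ be $m$-tolerable, $S\subseteq\mathcal V$, $u\in H$ and $s=\zeta(u)$. Suppose that every link $(i,j)\notin F$ with exactly one end in $S$ satisfies*

$$P_is_i=0,\qquad\text{or}\qquad j\notin S\ \text{ and }\ s_j=0.$$

*Then $u(S):=\sum_{i\in S}u_i=0$.*

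*Proof.* Let $s'=\Pi_Ss$, and let $a=(i,J)$ be an event with no delivery on $F$. We claim that at each node the component of $(M_a-I)s'$ is either zero or equal to that of $(M_a-I)s$. This is immediate for the sender and for nodes that receive nothing. For a receiver $j$ there are four cases.

- If $i,j\in S$, the components are equal.
- If $i,j\notin S$, the component is zero.
- If $i\notin S$ and $j\in S$, the packet is zero in both states, so the components are equal.
- If $i\in S$ and $j\notin S$, then either the packet is zero and the component is zero, or $s_j=s_j'=0$ and the components are equal.

By (5), $(M_a-I)s'\in\mathcal Z$, so all such events preserve $s'+\mathcal Z$. Outputs are local and $Cs=0$, so $Cs'=0$. Starting from $s'$, the outputs are therefore identically zero under the $F$-schedule.

Let $u_S$ agree with $u$ on $S$ and vanish elsewhere. By (5) and Lemma A.1(b),

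$$s'-\frac{u(S)}N\,\iota\mathbf 1=\Pi_S\big(\zeta(u)-\iota u\big)+\iota\Big(u_S-\frac{u(S)}N\mathbf 1\Big)\in\mathcal R.$$

By Lemma A.1(a), the outputs starting from $\frac{u(S)}N\iota\mathbf 1$ also tend to zero under the $F$-schedule. That schedule is admissible, so (C2) gives $u(S)=0$. ∎

**Lemma A.3.** *Let $\emptyset\ne S_1\subsetneq\dots\subsetneq S_{n-1}\subsetneq\mathcal V$. Suppose that for each $a$ there is an $m$-tolerable set $F_a$ such that every link outside $F_a$ with exactly one end in $S_a$ has tail $1$ or $N$. Then $2k\ge n-1$.*

*Proof.* The linear map $u\mapsto(P_1\zeta(u)_1,\,P_N\zeta(u)_N)$ on $H$ has rank at most $2k$. By Lemma A.2, the functionals $u(S_a)$ vanish on its kernel. They are linearly independent on $H$, because the indicators of $S_1,\dots,S_{n-1},\mathcal V$ are linearly independent. ∎

*Proof of (i).* Given an edge of a 2-vertex-connected graph, the nodes can be numbered so that its ends are $1$ and $N$, in either order, and every other node has both a lower and a higher neighbor [16].

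Let $S_a=\{1,\dots,a\}$ for $a<N$. Both $S_a$ and its complement induce connected graphs. Let $F_a$ consist of the links between them, except $(1,N)$ and $(N,1)$. Then $\mathcal G-F_a$ is strongly connected, and on the ring $|F_a|=2$. Lemma A.3 gives $2k\ge N-1$.

If $\zeta(u)_N=0$, Lemma A.2 applies to every $S_a$ and gives $u=0$. So $u\mapsto\zeta(u)_N$ embeds $H$ in $\ker C_N$. Since $C_N\ne0$ by (C2), we get $D_N\ge N$. Any node can be given the number $N$.

*Proof of (ii) and (iii).* We use one construction with two choices of parameters.

| Case | $\mu$ | $\lambda$ | $n$ | $\varphi_a$ |
|---|---|---|---|---|
| (ii) | given | $\mu$ | $\lfloor N/(\mu+1)\rfloor$ | $1$ |
| (iii) | $m$ | $m+1$ | $m$ | $a$ |

Partition the nodes into complete digraphs $V_1,\dots,V_n$, each with at least $\lambda+1$ nodes, such that $1\in V_1$ and $N\in V_n$. Give nodes $1$ and $N$ links to all other nodes. For $a=1,\dots,n-1$, add a set $F_a$ made of $\varphi_a$ links from $V_a$ to $V_{a+1}$ and $\mu-\varphi_a$ links from $V_{a+1}$ to $V_a$, none with tail $1$ or $N$. In both cases $1\le\varphi_a\le\mu-1$.

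To see that the graph is $\lambda$-edge-connected, take a nonempty proper subset $X$ of $\mathcal V$.

- If $X$ splits some $V_a$, at least $\lambda$ links of that clique leave $X$.
- If $X$ is a union of cliques and contains $1$ or $N$, that node has at least $\lambda+1$ links leaving $X$.
- Otherwise $X$ is a union of cliques with a maximal run $V_a,\dots,V_b$, where $2\le a\le b\le n-1$. At least $\varphi_b+\mu-\varphi_{a-1}\ge\lambda$ links then leave $X$.

After removing $F_a$, every node of $S_a=V_1\cup\dots\cup V_a$ still reaches node $1$, and every other node reaches node $N$. These two nodes reach everyone. Since $|F_a|=\mu\le m$, the set $F_a$ is $m$-tolerable. All remaining links with exactly one end in $S_a$ have tail $1$ or $N$. Lemma A.3 gives $2k\ge n-1$. ∎

### C. Proof of Theorem 5.6

*Flooding.* Fix $j$. The errors of the nodes about $u_j$ evolve by stochastic matrices with positive diagonal and nonzero entries at least $1/2$. The error of node $j$ is always zero. The links that never fail form a strongly connected graph, so a product of $N\tau L$ consecutive matrices has all entries of column $j$ at least $2^{-N\tau L}$. The largest error therefore decays geometrically, uniformly over admissible schedules.

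The analysis of Algorithm 1 takes five steps.

*Step 1: change of variables.* Fix a tree and omit its index. Let $n_i$ and $U_i$ be the number of nodes and the sum of the inputs in the subtree rooted at $i$. Put $U=U_1$ and $e=U-o_1$, and define

$$\rho_i=\frac{N(r_i-U_i)}{n_i}\quad(i\ne1),\qquad \beta_i=\frac1{n_i}\Big(w_i+\sum_{j\in\mathrm{ch}(i)}n_j\rho_j\Big).$$

Then $\beta_i$ is a convex combination, and $p_i=U_i+n_i\beta_i/N$. Steps 2 and 4 of Algorithm 1 become $w_1\leftarrow\beta_1+e$ and $\rho_i\leftarrow\beta_i$. The vector $\xi$ of all $w_i$ and $\rho_i$ thus satisfies

$$\xi(t+1)=W(t)\xi(t)+\chi(t)e(t)\,\mathbf e.\tag{6}$$

Here $\mathbf e$ is the unit vector of the coordinate $w_1$, and $\chi(t)\in\{0,1\}$ indicates whether node 1 wakes up. The matrix $W(t)$ is row-stochastic, its nonzero entries are at least $1/N$, and its diagonal is positive at every coordinate $w_i$.

A *phase* is a maximal interval of events during which the set $F$ of already failed links is constant. There are at most $m+1$ phases. Steps 2–4 concern one phase, whose start we take as time 0. Call $\rho_i$ *dead* if the tree link leaving $i$ is in $F$. Dead coordinates are constant. Call a tree *intact* if it has no dead coordinate, and *broken* otherwise. By (3), some tree is intact.

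*Step 2: mixing.* Let $\Lambda=2N\tau L$ and $\eta=N^{-\Lambda}$. Let $X=\{w_1\}$ for an intact tree, and let $X$ be the set of dead coordinates for a broken tree. We claim that, in a product of $\Lambda$ consecutive matrices $W(t)$ of the phase, every row has total weight at least $\eta$ on $X$.

Say that a coordinate is *reached* once its row has positive weight on $X$ in the current partial product and in all later ones. The coordinates in $X$ are reached at the start. Each of the following takes at most $\tau L$ events.

- If $w_i$, or some $\rho_j$ with $j\in\mathrm{ch}(i)$, is reached and $i\ne1$, then $\rho_i$ becomes reached.
- If some $\rho_j$ with $j\in\mathrm{ch}(1)$ is reached, then $w_1$ becomes reached.
- If $w_i$ is reached, $(i,j)\in\mathcal E\setminus F$ and $j\ne1$, then $w_j$ becomes reached.

So $w_1$ is reached within $(N-1)\tau L$ events. All $w_i$ are reached within $(N-1)\tau L$ more, because $\mathcal G-F$ is strongly connected. All $\rho_i$ are reached within another $\tau L$. Positive entries of the product are at least $\eta$, which proves the claim.

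*Step 3: fast dynamics.* Consider the equations

$$w_i=w_1\ \text{ for all }i,\qquad \rho_i=\beta_i\ \text{ if $\rho_i$ is not dead},\qquad w_1=\beta_1.\tag{7}$$

For an intact tree their solutions are the constant vectors, and we put $v_\ell=\max\xi-\min\xi$.

For a broken tree, fix the dead coordinates. The first two groups of equations determine $\xi$ from $w_1$ and give $\beta_1=(n/N)w_1+\text{const}$. Here $n<N$ counts the nodes whose tree path to node 1 avoids $F$. Hence (7) has a unique solution $\hat\xi$, which is linear in the dead coordinates. It is constant during the phase and is fixed by every $W(t)$. We put $v_\ell=\|\xi-\hat\xi\|_\infty$.

In both cases $v_\ell$ is a seminorm of the state that vanishes exactly when (7) holds. The matrices $W(t)$ do not increase it. By Step 2, a product of $\Lambda$ of them contracts it by the factor $1-\eta$. Put $v=\sum_\ell v_\ell$, $\theta_0=(1-\eta)^{1/\Lambda}$ and $K_0=1/(1-\eta)$. Then (6) gives

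$$v(t)\le K_0\theta_0^t\,v(0)+qK_0\sum_{t'<t}\theta_0^{t-1-t'}|e(t')|.\tag{8}$$

*Step 4: slow dynamics.* Fix $T$ such that the events $0,\dots,T-1$ lie in the phase. For an intact tree, define probability vectors by $\pi(T)=\mathbf e$ and $\pi(t)^\top=\pi(t+1)^\top W(t)$. Put $\alpha_\ell(t)=\pi(t)^\top\xi(t)$. By (6),

$$\alpha_\ell(t+1)=\alpha_\ell(t)+\chi(t)\,\big(\pi(t+1)^\top\mathbf e\big)\,e(t).$$

We have $\pi(t)^\top\mathbf e\ge\eta$. This follows from Step 2 if $T-t\ge\Lambda$, and from the positive diagonal otherwise. For a broken tree, let $\alpha_\ell$ be the constant $w_1$-coordinate of $\hat\xi$.

In both cases $|w_1^\ell-\alpha_\ell|\le v_\ell$. Therefore $\bar e=U-\gamma\sum_\ell\alpha_\ell$ satisfies

$$|e-\bar e|\le\gamma v,\qquad \bar e(t+1)=\bar e(t)-\gamma\,\Gamma(t)e(t).$$

Since some tree is intact, $\Gamma(t)\in[\eta,q]$ when node 1 wakes up, and $\Gamma(t)=0$ otherwise. For $\gamma\le1/q$ it follows that

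$$|\bar e(t+1)|\le(1-\gamma\Gamma(t))|\bar e(t)|+\gamma^2q\,v(t).$$

Let $\sigma=\gamma\eta/(2\tau)\le1/2$, and write $\|x\|_\sigma=\max_{0\le t\le T}\exp(\sigma t)|x(t)|$. A product of $n$ consecutive factors $1-\gamma\Gamma(t)$ is at most $(1-\gamma\eta)^{\lfloor n/\tau\rfloor}\le3\exp(-2\sigma n)$. Also $\exp(\sigma)/(1-\exp(-\sigma))\le3/\sigma$. Summing the recursion gives

$$\|\bar e\|_\sigma\le3|\bar e(0)|+\frac{9\gamma^2q}{\sigma}\|v\|_\sigma.$$

With $K_1=1+18q\tau/\eta$, we obtain

$$\|e\|_\sigma\le3|e(0)|+3\gamma v(0)+\gamma K_1\|v\|_\sigma.$$

If $\gamma$ is so small that $\exp(\sigma)\theta_0\le(1+\theta_0)/2$, then (8) gives

$$\|v\|_\sigma\le K_2\big(v(0)+\|e\|_\sigma\big),\qquad K_2=\frac{4qK_0}{1-\theta_0}.$$

Neither $K_1$ nor $K_2$ depends on $\gamma$ or $T$. Choose $\gamma_c$ so that the two previous conditions on $\gamma$ hold and $\gamma_cK_1K_2\le1/2$. The last two inequalities then show that the seminorm $\Psi_F=|e|+v$ satisfies

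$$\Psi_F(T)\le K_3\exp(-\sigma T)\,\Psi_F(0),\tag{9}$$

where $K_3\ge1$ depends only on $N,q,\tau,L$.

*Step 5: changes of phase.* If $F\subseteq F'$, the equations (7) for $F'$ are among those for $F$. Hence $\ker\Psi_F\subseteq\ker\Psi_{F'}$. Each $o_i-U$ also vanishes on $\ker\Psi_F$.

There are finitely many of these seminorms, and the state space is finite-dimensional. So there is $K_4\ge1$ such that

$$\Psi_{F'}\le K_4\Psi_F,\qquad |o_i-U|\le K_4\Psi_F,$$

and such that $\Psi_F\le K_4\|u\|_1$ at the initial state. Chaining (9) over at most $m+1$ phases yields

$$|o_i(t)-U|\le K_3^{m+1}K_4^{m+2}\exp(-\sigma t)\|u\|_1.\qquad∎$$

### D. Proof of Theorem 5.7

Every tail of an admissible schedule is admissible. We may therefore apply exactness to the initial input and to each input increment, and add the results. For any input sequence $u(t)$ and any constant vector $u^*$, this gives

$$\Big|o_i(t)-\sum_ju_j^*\Big|\le K\theta^t\|u^*\|_1+K'\sum_{t'\le t}\theta^{t-t'}\|u(t')-u^*\|_\infty,\tag{10}$$

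where $K'=N(1+K+K/\theta)$.

Choose $\vartheta>0$ with $K'\vartheta/(1-\sqrt\theta)\le c/4$. Observe that

$$g_i(x)-x^*h_i(x)+f_i'(x^*)=f_i''(x)(x-x^*)-\big(f_i'(x)-f_i'(x^*)\big).$$

By continuity of $f_i''$, there is $\delta>0$ such that, for $|x-x^*|\le2\delta$, this quantity is at most $\vartheta|x-x^*|$ in absolute value and $|h_i(x)-h_i(x^*)|\le\vartheta$.

Let $d(t)=\max_i|x_i(t)-x^*|$, and suppose that $d\le2\delta$ up to time $t$. Apply (10) to the input $h$ with $u_i^*=h_i(x^*)$. By linearity it also applies to the input $g-x^*h$, with $u_i^*=-f_i'(x^*)$, whose entries sum to zero. For a constant $K''$ independent of $\varepsilon$ and of the schedule, we get

$$\Big|z_i(t)-\sum_jf_j''(x^*)\Big|\le K''\theta^t+\frac c4,$$

$$|y_i(t)-x^*z_i(t)|\le K''\theta^t+K'\vartheta\sum_{t'\le t}\theta^{t-t'}d(t').$$

Fix $t_1$ with $K''\theta^{t_1}\le\frac c2\min\{1,\delta\}$. Since $\sum_jf_j''(x^*)>2c$, for $t\ge t_1$ we have $z_i(t)\ge c$ and

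$$\Big|\frac{y_i(t)}{[z_i(t)]_c}-x^*\Big|\le\frac{K''}c\theta^t+\frac{1-\sqrt\theta}4\sum_{t'\le t}\theta^{t-t'}d(t')\le\delta.\tag{11}$$

Before $t_1$, the same two estimates show that an update moves $x_i$ by at most a constant times $\varepsilon$. Choose $\varepsilon_c\le1$ so that $t_1$ such moves total at most $\delta$. Then $d\le2\delta$ up to $t_1$. By (2), (11) and induction, $d\le2\delta$ at all times.

Now fix $\varepsilon\in(0,\varepsilon_c)$. Take a multiple $t_2$ of $\tau$ with $(1-\varepsilon)^{t_2/\tau}\le1/4$, and take $\kappa\in[\sqrt\theta,1)$ with $\kappa^{-t_2}\le3/2$. For a given $T$, let $Q=\max_{t\le T}\kappa^{-t}d(t)$. For $t_1\le t\le T$, the left side of (11) is at most $\kappa^t(K''/c+Q/4)$.

Let $t_1+t_2\le t\le T$. Then $x_i(t)$ is a convex combination of $x_i(t-t_2)$, with weight at most $1/4$, and of ratios computed at times in $[t-t_2,t)$. Hence

$$\kappa^{-t}d(t)\le\frac32\Big(\frac Q2+\frac{K''}c\Big).$$

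It follows that $Q\le\max\{2\delta\kappa^{-t_1-t_2},\,6K''/c\}$, independently of $T$ and of the schedule. ∎

### E. Proof of Proposition 5.9

(i) In Appendix B, let the $F$-schedule be the random schedule with $F$ dead from the start, and read limits in probability.

Lemma A.1(a) follows by letting $F$ fail at time $|\omega|$ and conditioning on the prefix $\omega$, which has positive probability.

For Lemma A.1(b), run the block from $\iota u$, with $u\in H$ and no failures. Given the past, each sequence of at most $D$ events occurs next with probability at least some $p_0>0$. For every $\delta>0$, therefore,

$$p_0\Pr\big[\nu(s(t))>\delta\big]\le\sum_{n=0}^D\Pr\big[\|Cs(t+n)\|>\delta\big]\to0.$$

So $\nu$ takes arbitrarily small values on $\iota u+\mathcal D$, and the lemma follows as before. The rest of Appendix B is unchanged.

(ii) The Jacobians of the maps at the rest point define a linear block with the same $k$ and $D_i$. By the chain rule, its output $o_i(t)$ is the derivative at $0$ of the map $u\mapsto x_i(t)$, applied to $u$. Since $x^*=\frac1N\sum_ju_j$, scaling $u$ to zero in the hypothesis gives

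$$\Big|o_i(t)-\frac1N\sum_ju_j\Big|\le\Theta(t)\|u\|.$$

This block is $(\tau,L,m)$-correct, so Theorem 5.5 applies to it. ∎
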